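# Aggregated Dantzig–Wolfe–Jacobi decomposition of diagonally dominant games has tower-type dimension-free complexity

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how fast the Dantzig–Wolfe method of Luna, Sagastizábal and Solodov converges, uniformly in the number of players, when its Jacobi subproblems are applied to Lipschitz, diagonally dominant games with bounded strategy sets. Such a game may be nonmonotone, but its best-response map contracts by a factor $\rho<1$ in the maximum norm. We assume exact solves and a fixed number of affine coupling constraints with bounded multipliers. With the usual (aggregated) master problem and no proximal term, the best gap per player over $N$ iterations has worst-case order exactly $\rho^{2\log^*N}$, where $\log^*$ is the iterated logarithm. Reaching a gap $\varepsilon^2$ per player therefore takes, in the worst case, a tower of twos of height $\log(1/\varepsilon)/\log(1/\rho)+O(1)$ iterations. The lower bound uses smooth games with $N^{3+o(1)}$ players and no active coupling constraint, in which each master problem has a unique solution. A fixed scalar proximal term changes the height by at most a constant factor. By contrast, for scalar strategies, a master problem with one convexity constraint per player gives a polynomial bound.

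**Keywords** variational inequality · Dantzig–Wolfe decomposition · Jacobi approximation · diagonal dominance · lower complexity bound

**Mathematics Subject Classification** 90C33 · 65K15 · 49M27 · 91A10

## 1 Introduction

Let $S_g=\prod_{i=1}^mS_i$, where the sets $S_i\subset\mathbb R^{n_i}$ are convex and compact. Let $S_h=\{x:h(x)\le0\}$, where $h$ is affine with values in $\mathbb R^q$. For a continuous operator $F=(F_1,\dots,F_m)$, the problem $\mathrm{VI}(F,S_h\cap S_g)$ asks for

$$\bar x\in S_h\cap S_g\quad\text{with}\quad\langle F(\bar x),x-\bar x\rangle\ge0\quad\text{for all }x\in S_h\cap S_g.\tag{1}$$

When $F_i$ is the gradient of the cost of player $i$ in that player's own strategy, (1) describes the variational equilibria of a game with shared constraints.

The Dantzig–Wolfe method alternates between two problems. A subproblem over $S_g$ generates a point, called a column. A master problem then solves (1) with $S_g$ replaced by the convex hull of the columns. The method is due to Fuller and Chung [1,3], and is related to simplicial decomposition [12].

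Luna, Sagastizábal and Solodov [13] proved convergence for continuous operators without monotonicity, assuming bounded iterates. This matters for games, where $F_i$ is usually monotone in $x_i$ even if $F$ is not monotone in $x$. Their Jacobi subproblems exploit this structure, and their Newton–Jacobi variant performed best in their experiments. Their proof rests on compactness and gives no rate. Since decomposition is meant for large problems, we ask what rate can hold uniformly in the number $m$ of players.

We study a favorable case, that of diagonally dominant games. The best-response map is then a contraction, with factor $\rho<1$. Without coupling constraints, simply iterating this map converges geometrically [4,17].

Adding the master problem changes this drastically. Let $\Delta_k$ be the gap used in the stopping test of [13]. Consider exact Jacobi subproblems without a proximal term, the basic master problem of [13], a fixed $q$ and bounded multipliers. Theorems 1 and 3 show that the worst case over the normalized class of Section 2.1 is

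$$\min_{k<N}\frac{|\Delta_k|}{m}=\Theta\big(\rho^{\,2\log^*N}\big).\tag{2}$$

So the convergence theorem of [13] can be given a dimension-free rate on this class, and (2) is the best possible one. On our examples, the best-response iteration achieves in $\log^*N+O(1)$ steps an accuracy that the decomposition method does not achieve in $N$ steps. The master solutions are unique, so no selection rule can help. A fixed scalar proximal term does not remove the iterated logarithm. For scalar strategies, disaggregating the master problem does remove it (Theorem 2).

We know of no earlier dimension-free rate for this method with nonmonotone operators. Its extension to quasi-variational inequalities is proved convergent in [9]. Convergence and rates for Frank–Wolfe iterations on variational inequalities, which involve no master problem, are studied in [6,7]. For smooth convex minimization without coupling constraints, linear subproblems with reoptimization over all columns give the rate $O(1/N)$ [8].

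The closest lower bounds are polynomial or exponential. They concern Dantzig–Wolfe methods for packing and covering [11], the cutting-plane method [15, Sec. 3.3.2], and the double oracle method for two-player games [18]. The last two are exponential in the size of the problem. Our bound concerns the dependence on the accuracy, and it is matched by an upper bound.

Several tools are borrowed. The upper bound quantifies the covering argument behind Darbo's fixed point theorem [2]. The lower bound uses graphs of polynomials as sets with small intersections, as in [16]. Prescribing a run first and fitting an operator to it afterwards is familiar from Krylov methods [5]. The practical value of disaggregation in linear programming is documented in [10].

Section 2 describes the method and the class of games. Section 3 proves the upper bounds, and Section 4 constructs the examples.

We write $|\cdot|$ for the Euclidean norm and $\|x\|=\max_i|x_i|$ for the block maximum norm. In Section 4 all blocks are scalars. The vector $(x_{-i},y_i)$ is $x$ with block $i$ replaced by $y_i$. The $i$-th unit vector is $\mathbf 1_i$, and $\lambda(J)=\sum_{i\in J}\lambda_i$. Finally, $\operatorname{tow}(0)=1$, $\operatorname{tow}(\ell+1)=2^{\operatorname{tow}(\ell)}$, and $\log^*N=\min\{\ell:\operatorname{tow}(\ell)\ge N\}$.

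## 2 The algorithmic setting

Write $h(x)=Ax-a$ with $A=[A_1|\cdots|A_m]$, and fix $t\ge0$. The following is Algorithm 1 of [13] with Jacobi approximations, $Q_k=tI$ and exact solves. Our $x^k,s^k,\mu^k$ are denoted there by $x_M^k,x_S^k,\mu_M^k$.

**Algorithm 1 (Dantzig–Wolfe–Jacobi decomposition)**

1. Take $x^0=s^0\in S_g\cap S_h$ and $\mu^0\in\mathbb R^q_+$. Put $k=0$.
2. **Subproblem.** For each $i$, let $s_i^{k+1}$ solve $\mathrm{VI}(\hat F_i^k,S_i)$, where
$$\hat F_i^k(y_i)=F_i(x^k_{-i},y_i)+A_i^\top\mu^k+t(y_i-x_i^k).$$
3. **Master problem.** Take a finite set $X^{k+1}\subset S_g$ containing $s^0,\dots,s^{k+1}$. Let $x^{k+1}$ solve $\mathrm{VI}(F,S_h\cap\operatorname{conv}X^{k+1})$, with multiplier $\mu^{k+1}$ for the constraint $h\le0$.
4. Increase $k$ by one and return to Step 2.

The feasible set of each master problem is a nonempty polytope, so a solution and a multiplier exist. For $k\ge1$, the optimality conditions give

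$$\langle F(x^k)+A^\top\mu^k,y-x^k\rangle\ge0\quad\text{for all }y\in\operatorname{conv}X^k.\tag{3}$$

### 2.1 Diagonal dominance

We normalize the data so that each $S_i$ lies in the Euclidean unit ball and each $A_i$ has spectral norm at most one. Let $L\ge1$. We call (1) *$\rho$-dominant* if, for all $x,y\in S_g$ and all $i$,

$$\langle F_i(x_{-i},y_i)-F_i(x),y_i-x_i\rangle\ge|y_i-x_i|^2,\tag{4a}$$

$$|F_i(x_{-i},y_i)-F_i(x)|\le L|y_i-x_i|,\tag{4b}$$

$$|F_i(y_{-i},x_i)-F_i(x)|\le\rho\|y-x\|.\tag{4c}$$

By (4a), each subproblem has a unique solution. We denote it by $s^{k+1}=T(x^k,\mu^k)$, which defines a map $T$ on $S_g\times\mathbb R^q$.

### 2.2 Two master problems

The basic choice in [13] is $X^k=\{s^0,\dots,s^k\}$. We call it the *aggregated* master, since all players use the same convex weights.

The *disaggregated* master takes $X^k=\prod_i\{s_i^0,\dots,s_i^k\}$. It is implemented with a separate vector of weights for each player.

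### 2.3 Measuring accuracy

The stopping quantity of [13] is

$$\Delta_k=\langle F(x^k)+A^\top\mu^k,s^{k+1}-x^k\rangle.$$

It is a sum over the players, so we measure accuracy by $|\Delta_k|/m$. In the examples of Section 4 with $t=0$, this is twice the average amount a player can gain by deviating from $x^k$.

## 3 Convergence rate analysis

Throughout this section the problem is $\rho$-dominant with $0<\rho<1$, and

$$\bar\rho=\frac{\rho+t}{1+t},\qquad\bar L=L+t.$$

We first show that the gap is small whenever the method returns close to an earlier primal-dual pair.

**Proposition 1** *For any admissible sets $X^k$, the following hold.*

1. *$\|T(x,\mu)-T(x',\mu')\|\le\bar\rho\|x-x'\|+|\mu-\mu'|$.*
2. *$-\Delta_k\ge|s^{k+1}-x^k|^2$.*
3. *If $j<k$, $\|x^j-x^k\|\le\delta$ and $|\mu^j-\mu^k|\le\delta$, then $|\Delta_k|\le20\bar L^2m\delta^2$.*

*Proof* Let $y=T(x,\mu)$ and $y'=T(x',\mu')$. Adding the two variational inequalities of block $i$ and using (4a) and (4c) gives

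$$(1+t)|y_i-y_i'|\le(\rho+t)\|x-x'\|+|\mu-\mu'|.$$

This proves item 1.

Put $s=s^{k+1}$ and $g=F(x^k)+A^\top\mu^k=\hat F^k(x^k)$. Since $\langle\hat F^k(s),x^k-s\rangle\ge0$, we have

$$-\Delta_k\ge\langle\hat F^k(x^k)-\hat F^k(s),x^k-s\rangle\ge|x^k-s|^2,$$

which is item 2.

For item 3, put $s'=s^{j+1}$. By item 1, $\|s-s'\|\le2\delta$. Since $s'\in X^k$, (3) gives $\langle g,s'-x^k\rangle\ge0$. Subproblem $j$ gives $\langle\hat F^j(s'),s-s'\rangle\ge0$. Therefore

$$|\Delta_k|\le\langle g,s'-s\rangle\le\langle g-\hat F^j(s'),s'-s\rangle.$$

By (4b) and (4c),

$$|g_i-\hat F^j_i(s_i')|\le\bar L|x_i^k-s_i'|+(2+t)\delta\le\bar L\big(|x_i^k-s_i|+4\delta\big).$$

Summing over $i$, and using the Cauchy–Schwarz inequality and item 2, we get

$$|\Delta_k|\le2\bar L\delta\sqrt{m|\Delta_k|}+8\bar Lm\delta^2\le\tfrac12|\Delta_k|+10\bar L^2m\delta^2.\qquad\square$$

Next we bound how long the method can avoid such a return. An $\eta$-net of a set is a subset that comes within distance $\eta$ of each of its points. By comparing volumes, any subset of a ball of radius $r$ in a $p$-dimensional normed space has an $\eta$-net of at most $(1+2r/\eta)^p$ points.

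**Proposition 2** *Suppose that the aggregated master is used and that $|\mu^k|\le\Lambda$ for $k<N$. There is an integer $\ell_0$, depending only on $\bar\rho,q,\Lambda$, with the following property. For every $\ell\ge0$, the indices $0,\dots,N-1$ can be split into at most $\operatorname{tow}(\ell+\ell_0)$ classes such that, within each class,*

$$\|x^j-x^k\|\le8\bar\rho^{\,\ell},\qquad|\mu^j-\mu^k|\le8\bar\rho^{\,\ell}.$$

*Proof* The set $\Sigma=\operatorname{conv}\{s^0,\dots,s^N\}$ contains $x^0,\dots,x^{N-1}$. Put

$$\eta_\ell=(\bar\rho/2)^{\ell+1},\qquad\delta_\ell=(4-2^{1-\ell})\bar\rho^{\,\ell},$$

so that $\delta_{\ell+1}=\bar\rho\delta_\ell+2\eta_\ell$. Let $M_\ell$ be an $\eta_\ell$-net of $\{\mu:|\mu|\le\Lambda\}$ with at most $(1+2\Lambda/\eta_\ell)^q$ points.

We construct finite sets $Z_\ell\subset S_g$ such that every point of $\Sigma$ is within $\delta_\ell$ of $Z_\ell$. Start with $Z_0=\{s^0\}$. Given $Z_\ell$, let

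$$V=\{s^0\}\cup T(Z_\ell\times M_\ell).$$

By Proposition 1, each of $s^0,\dots,s^N$ is within $\bar\rho\delta_\ell+\eta_\ell$ of $V$. Hence every point of $\Sigma$ is within that distance of $\operatorname{conv}V$. Let $Z_{\ell+1}$ be an $\eta_\ell$-net of $\operatorname{conv}V$ with at most $(1+2/\eta_\ell)^{\#V}$ points. It has the required property.

Choose $\omega\ge4$, depending only on $\bar\rho,q,\Lambda$, such that

$$2(1+2\Lambda/\eta_\ell)^q\log_2(1+2/\eta_\ell)\le\omega^{\ell+1}\quad\text{for all }\ell.$$

The numbers $N_\ell=\omega^{\ell+2}\#Z_\ell$ then satisfy

$$\log_2N_{\ell+1}\le(\ell+3)\log_2\omega+\omega^{\ell+1}\#Z_\ell\le N_\ell.$$

Thus $\#Z_\ell\,\#M_\ell\le N_\ell\le\operatorname{tow}(\ell+\ell_0)$ with $\ell_0=\log^*(\omega^2)$. Classify each index $k$ by a point of $Z_\ell$ nearest to $x^k$ and a point of $M_\ell$ nearest to $\mu^k$. □

**Theorem 1** *Let (1) be $\rho$-dominant with $0<\rho<1$, and let $N\ge2$. Every run of Algorithm 1 with the aggregated master and with $|\mu^k|\le\Lambda$ for $k<N$ satisfies*

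$$\min_{k<N}\frac{|\Delta_k|}{m}\le C\,\bar\rho^{\,2\log^*N},$$

*where $C$ depends only on $\rho,t,L,q,\Lambda$.*

*Proof* Let $\ell=\log^*N-1-\ell_0$. If $\ell\ge0$, then $\operatorname{tow}(\ell+\ell_0)<N$, so two indices $j<k$ share a class in Proposition 2. Apply Proposition 1(3) with $\delta=8\bar\rho^{\,\ell}$.

If $\ell<0$, then $\log^*N\le\ell_0$. It suffices to apply Proposition 1(3) with $j=0$, $k=1$ and $\delta=2\max\{1,\Lambda\}$. □

For scalar strategies, the disaggregated master admits a much better bound.

**Theorem 2** *Let (1) be $\rho$-dominant with $0<\rho<1$, and let all $n_i=1$. Suppose that the disaggregated master is used and that $|\mu^k|\le\Lambda$ for all $k$. Then, for $0<\varepsilon\le1/2$, there is an index*

$$k\le C\varepsilon^{-q}\log(1/\varepsilon)\quad\text{with}\quad|\Delta_k|/m\le\varepsilon^2.$$

*If all the multipliers vanish, then $|\Delta_k|/m\le C\bar\rho^{\,2k}$ for every $k\ge1$. The constant $C$ depends only on $\rho,t,L,q,\Lambda$.*

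*Proof* Let $\bar x(\mu)$ be the fixed point of the contraction $T(\cdot,\mu)$. It solves $\mathrm{VI}(F+A^\top\mu,S_g)$, and it is Lipschitz in $\mu$ with constant $1/(1-\bar\rho)$. Put $d_k=\|x^k-\bar x(\mu^k)\|$.

Fix $j<k$ and write $\bar x=\bar x(\mu^k)$. We claim that $d_k\le\|s^{j+1}-\bar x\|$. Suppose that $d_k>0$ and that $x_i^k=\bar x_i+d_k$ for some $i$; the other sign is symmetric. Optimality of $\bar x$ gives $F_i(\bar x)+A_i^\top\mu^k\ge0$. By (4a) and (4c),

$$F_i(x^k)+A_i^\top\mu^k\ge(1-\rho)d_k>0.$$

The point $(x^k_{-i},s_i^{j+1})$ belongs to $\operatorname{conv}X^k$, so (3) forces $s_i^{j+1}\ge x_i^k$. This proves the claim. Consequently

$$d_k\le\bar\rho\,d_j+\frac{|\mu^j-\mu^k|}{1-\bar\rho}\qquad(j<k).\tag{5}$$

If the multipliers vanish, then $d_k\le2\bar\rho^{\,k}$. Proposition 1(3) with $j=k-1$ gives the last assertion.

In general, fix $\delta\in(0,1)$ and put $p=\lceil\log\delta/\log\bar\rho\rceil$. Split the ball of multipliers into $M\le(1+4\Lambda/\delta)^q$ cells of diameter at most $\delta$. Among the first $(p+1)M+1$ multipliers, at least $p+2$ lie in one cell.

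Let $j<k$ be the last two of their indices. Iterating (5) along this cell gives $d_j,d_k\le3\delta/(1-\bar\rho)^2$. Hence $\|x^j-x^k\|\le7\delta/(1-\bar\rho)^2$. Apply Proposition 1(3), taking $\delta$ to be a small constant multiple of $\varepsilon$. □

## 4 Worst-case games

In the proof of Proposition 2, each application of $T$ shrinks distances by a constant factor, and each convex hull exponentiates the number of points. We now build a game in which both effects occur.

We first prescribe the weights of the master solutions and then construct the columns. Next we find an operator that forces those weights, and finally we realize it by a game. In this section $0<\rho\le1$, and all balls and Lipschitz constants refer to the maximum norm. The reader may take $t=0$ on a first reading.

### 4.1 The weights

Let $p_\ell=\operatorname{tow}(\ell+2)$, so that $p_0=4$ and $p_1=16$. Split the positive integers into consecutive intervals $I_0,I_1,\dots$, called levels. Level $I_\ell$ consists of $p_{\ell+1}^2$ groups of equal size. The groups of $I_0$ are singletons, and those of $I_\ell$ have $p_\ell$ elements for $\ell\ge1$.

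Iteration $k$ generates column $k+1$, and we write $\ell(k)=\ell$ when $k+1\in I_\ell$. To each $k\ge0$ we attach a probability vector $\nu^k$ on $\{0,\dots,k\}$ and a set $J_k$ of indices preceding $I_{\ell(k)}$.

*Level $0$.* Put

$$\kappa_0=\Big(\sum_{i=1}^{256}(1+t)^i\Big)^{-1},\qquad w_0=0,\qquad w_{k+1}=(1+t)(w_k+\kappa_0).$$

Then $w_{256}=1$. For $k<256$, let $J_k=\{0\}$ and $\nu^k=(1-w_k)\mathbf 1_0+w_k\mathbf 1_k$.

*Level $\ell\ge1$.* Identify the $p_\ell^2$ groups of $I_{\ell-1}$ with the points of $\mathbb F^2$, where $\mathbb F$ is the field with $p_\ell$ elements. The number of polynomials over $\mathbb F$ of degree at most $2p_\ell/p_{\ell-1}$ is $p_\ell\,2^{2p_\ell}=\#I_\ell$. Label $I_\ell$ by these polynomials so that each group is a class modulo constants.

If $k+1$ has label $f$, let $J_k\subset I_{\ell-1}$ be the union of the groups on the graph of $f$. Let $\nu^k$ be uniform on $J_k$, and put

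$$\kappa_\ell=\frac{1-2/p_{\ell-1}}{1+t}\ge\kappa_0.$$

These weights have two properties. The first is *balance*: for $\ell\ge1$, the average of $\nu^{i-1}$ over the indices $i$ in a group of $I_\ell$ is uniform on $I_{\ell-1}$. This holds because the vertical translates of a graph partition $\mathbb F^2$.

The second is *separation*:

$$\frac{1-\nu^k(J_j)}{1+t}-\big(1-\nu^j(J_j)\big)\ge\kappa_{\ell(j)}\qquad(j<k).\tag{6}$$

If $\ell(j)=0$, this follows from $1-\nu^j(J_j)=w_j$ and $1-\nu^k(J_j)\ge w_{j+1}$. If $\ell(j)=\ell\ge1$, then $\nu^j(J_j)=1$. In that case $\nu^k(J_j)=0$ when $\ell(k)>\ell$. When $\ell(k)=\ell$, counting the roots of the difference of the two labels gives $\nu^k(J_j)\le2/p_{\ell-1}$.

Now fix $N\ge3$, and let $\bar\ell=\ell(N-1)$. If $\bar\ell\ge1$, then $N>\#I_{\bar\ell-1}\ge p_{\bar\ell}$. Hence, in all cases,

$$\bar\ell+2\le\log^*N.\tag{7}$$

Define scales by

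$$r_0=1,\qquad\sigma_\ell=(1-2^{-\ell-1})\kappa_\ell r_\ell,\qquad r_{\ell+1}=\frac{\rho\,\sigma_\ell}{1+2t}.$$

Both sequences decrease, and $\sigma_\ell\ge\kappa_0r_\ell/2$. The infinite products of $1-2^{-\ell-1}$ and of $1-2/p_\ell$ are positive. So there is $c_1>0$, depending only on $t$, such that

$$r_\ell\ge c_1\big(\rho/(1+2t)^2\big)^\ell.\tag{8}$$

The weights of the $k$-th master solution will be

$$\lambda^k=(1-\gamma)\nu^k+\gamma\mathbf 1_k,\qquad\text{where }0<3\gamma<2^{-\bar\ell-1}\kappa_0.\tag{9}$$

### 4.2 The columns

Put $\beta=r_{\bar\ell+1}/520$. Let $d$ be the least power of $4$ with $d\beta^2\ge N^3$, and let $D=N+d$. Put $R=1$ if $t=0$, and $R=1/r_{\bar\ell}$ if $t>0$.

**Proposition 3** *For sufficiently small $\gamma>0$ there are points $\tilde s^0,\dots,\tilde s^N\in[-1,1]^D$ with the following properties. For $k<N$, write*

$$\tilde x^k=\sum_i\lambda_i^k\tilde s^i,\qquad e^k=\tilde s^{k+1}-\tilde x^k,\qquad\tilde b^k=\tilde x^k+(1+t)e^k.$$

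1. *The vectors $e^k$ are pairwise orthogonal, with $|e^k|^2=d\beta^2$ and $\|e^k\|\le Rr_{\ell(k)}$.*
2. *If $j<k<N$ and $\lambda$ is a probability vector with $\lambda(J_j)\le\lambda^k(J_j)+\gamma$, then $\|\tilde x^j-\sum_i\lambda_i\tilde s^i\|>\sigma_{\ell(j)}$. In particular, $\|\tilde x^j-\tilde x^k\|>\sigma_{\ell(j)}$.*
3. *If $j<k<N$, then $\|\tilde b^j-\tilde b^k\|<\rho\|\tilde x^j-\tilde x^k\|$.*

*Proof* We take $\tilde s^i=(u^i,v^i)\in\mathbb R^N\times\mathbb R^d$. The first part separates the points $\tilde x^k$, and the second makes the vectors $e^k$ orthogonal.

*The first part.* Let $\theta=t/(1+t)$. For $0\le j<N$, put $u_j^i=r_{\ell(j)}\pi_j^i$, where

$$\pi^i_j=\begin{cases}1,&i\in J_j,\\ 0,&i\notin J_j,\ i<\min I_{\ell(j)},\\ \theta\sum_l\lambda_l^{i-1}\pi^l_j,&i\ge\min I_{\ell(j)}.\end{cases}\tag{10}$$

By induction, $0\le\pi_j^i\le\theta$ for $i\notin J_j$. Let $P$ be the $N\times N$ matrix whose column $k+1$ is $u^{k+1}-\sum_i\lambda_i^ku^i$. Its entries lie in $[-1,1]$, so its spectral norm is at most $N$.

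*The second part.* Define vectors with coordinates $1,\dots,N$ by

$$y^0=0,\qquad y^{k+1}=\sum_i\lambda_i^ky^i+\mathbf 1_{k+1}.\tag{11}$$

Their entries lie in $[0,1]$, with $y_i^i=1$ for $i\ge1$ and $y_l^i=0$ for $l>i$.

Let $H$ be the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Its columns are orthogonal and its row sums equal $2$. Take its Kronecker power of order $d$, and number the columns $0,\dots,d-1$.

Assign distinct columns of this matrix to the indices $1,\dots,N$ as follows. For $1\le\ell<\bar\ell$, give the level $I_\ell$ the columns numbered $\#I_\ell,\dots,2\#I_\ell-1$. Give the other indices any unused columns. The resulting $d\times N$ matrix $E$ has entries $\pm1$ and satisfies $E^\top E=dI$. Each $\#I_\ell$ is a power of $4$. By the Kronecker structure, for $1\le\ell<\bar\ell$ the columns assigned to $I_\ell$ sum to a vector with entries $\pm(\#I_\ell)^{1/2}$.

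Suppose for a moment that $\gamma=0$, and let $i\in I_\ell$. By (11), balance and induction, the restriction of $y^i$ to a level $I_{\ell'}$ with $1\le\ell'\le\ell$ is

- $\mathbf 1_i$, if $\ell'=\ell$;
- $\nu^{i-1}$, if $\ell'=\ell-1$;
- the uniform probability vector, if $\ell'\le\ell-2$.

Since $I_0$ has 256 elements,

$$\|Ey^i\|\le256+2+\sum_{\ell'\ge1}(\#I_{\ell'})^{-1/2}<259.$$

The finitely many vectors $y^i$ depend continuously on $\gamma$, while $E$ does not depend on $\gamma$. Fix $\gamma$ as in (9), so small that $\|Ey^i\|\le259$ for all $i$.

Now put

$$B=\big(I-P^\top P/(d\beta^2)\big)^{1/2},\qquad v^i=\beta EBy^i.$$

Since $d\beta^2\ge N^3$, the matrix $B$ is well defined and $B-I$ has spectral norm at most $1/N$. The rows of $E$ and the vectors $y^i$ have Euclidean norm at most $\sqrt N$. Hence $\|E(B-I)y^i\|\le1$, and

$$\|v^i\|\le260\beta=r_{\bar\ell+1}/2.\tag{12}$$

*Item 1.* We have $e^k=(P\mathbf 1_{k+1},\beta EB\mathbf 1_{k+1})$. The Gram matrix of these vectors is $P^\top P+d\beta^2B^2=d\beta^2I$.

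Coordinate $j$ of the first part of $e^k$ has modulus at most $r_{\ell(j)}$. The second part has norm at most $r_{\bar\ell+1}$. Thus $\|e^k\|\le1$, which settles the case $t>0$.

Let $t=0$ and $\ell(j)<\ell(k)$. The index $k+1$ and the support of $\lambda^k$ lie in $I_{\ell(k)-1}\cup I_{\ell(k)}$, which is disjoint from $J_j$. So coordinate $j$ vanishes, and $\|e^k\|\le r_{\ell(k)}$.

*Item 2.* Coordinate $j$ of the first part of $\tilde x^j-\sum_i\lambda_i\tilde s^i$, divided by $r_{\ell(j)}$, is at least

$$\lambda^j(J_j)-\lambda(J_j)-\theta\big(1-\lambda(J_j)\big)=\frac{1-\lambda(J_j)}{1+t}-\big(1-\lambda^j(J_j)\big).$$

By (6) and (9), this is at least $\kappa_{\ell(j)}-3\gamma>\sigma_{\ell(j)}/r_{\ell(j)}$.

*Item 3.* We have $\tilde b^k=(1+t)\tilde s^{k+1}-t\tilde x^k$. By (10), coordinate $l$ of its first part vanishes if $\ell(l)\le\ell(k)$. That coordinate always lies in $[-tr_{\ell(l)},(1+t)r_{\ell(l)}]$. Together with (12), this gives

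$$\|\tilde b^j-\tilde b^k\|\le(1+2t)r_{\ell(j)+1}=\rho\sigma_{\ell(j)}.$$

Now apply item 2. □

From (11) we also obtain

$$\tilde s^i=\tilde s^0+\sum_{k<N}y^i_{k+1}e^k.\tag{13}$$

In particular, the columns are affinely independent. Let $\Sigma_k=\operatorname{conv}\{\tilde s^0,\dots,\tilde s^k\}$.

### 4.3 Forcing the master solutions

**Proposition 4** *There is a $C^\infty$ map $G:\mathbb R^D\to\mathbb R^D$, Lipschitz on $[-1,1]^D$ with constant $9R/\kappa_0$, such that for every $k<N$ we have $G(\tilde x^k)=e^k$, and $\tilde x^k$ is the only solution of $\mathrm{VI}(-G,\Sigma_k)$.*

*Proof* The map is the sum of bumps at the points $\tilde x^k$ and a small term that excludes all other solutions.

*The bumps.* By Proposition 3(2), the closed balls with centers $\tilde x^k$ and radii $\sigma_{\ell(k)}/2$ are disjoint. Choose smooth functions $\phi_k\ge0$ supported in these balls, with $\phi_k(\tilde x^k)=1$ and Lipschitz constant $4/\sigma_{\ell(k)}$. The supports are disjoint, so $\sum_k\phi_ke^k$ has Lipschitz constant at most

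$$\max_k4\|e^k\|/\sigma_{\ell(k)}\le8R/\kappa_0.$$

*The small term.* Choose a smooth nondecreasing function $\psi$ with $\psi(0)=0$ and $\psi=1$ on $[\gamma/2,\infty)$. Choose a smooth function $\zeta\ge0$ with $\zeta=2$ on $(-\infty,\gamma/2]$ and $\zeta=0$ on $[\gamma,\infty)$.

Extend the barycentric coordinates $\lambda_0,\dots,\lambda_N$ of $\Sigma_N$ to affine functions of $z\in\mathbb R^D$. Define

$$\tau_i=\sum_{l\ge i}\lambda_l,\qquad\alpha_i=\sum_{l<N}\big(\psi(\tau_l)-\psi(\tau_{l+1})\big)\lambda_i^l-\lambda_i+\zeta(\tau_i).\tag{14}$$

Let $W(z)$ be the unique vector in the span of the $e^k$ such that $\langle W(z),\tilde s^i-\tilde s^0\rangle=\alpha_i-\alpha_0$ for all $i$. Put $\chi(z)=\prod_{k<N}|z-\tilde x^k|^2$ and

$$G=\sum_{k<N}\phi_ke^k+\eta\chi W,$$

where $\eta>0$ is so small that $\eta\chi W$ is 1-Lipschitz on the cube. Then $G$ has the stated values and Lipschitz constant.

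*The points $\tilde x^j$.* Fix $k<N$. By (13), $e^k$ is orthogonal to $\Sigma_k-\tilde x^k$. So $\tilde x^k$ solves $\mathrm{VI}(-G,\Sigma_k)$. For $j<k$, the point $\tilde x^j$ is not a solution, since $\langle G(\tilde x^j),\tilde s^{j+1}-\tilde x^j\rangle>0$. For $j>k$, it is not in $\Sigma_k$, since $\lambda_j^j>0$.

*All other points.* Suppose that $z=\sum_{i\le k}\lambda_i\tilde s^i$ is a solution with $\chi(z)>0$. Call $j$ *active* if $j<k$ and $\phi_j(z)>0$. At most one index is active. If $j$ is active, Proposition 3(2) implies

$$\lambda(J_j)>\lambda^k(J_j)+\gamma.\tag{15}$$

By (13), for $i\le k$ we can write

$$\langle G(z),\tilde s^i-\tilde s^0\rangle=\eta\chi(z)\,(\alpha_i+g_i-\alpha_0),\qquad g_i\ge0.$$

If no index is active, all the $g_i$ vanish. If $j$ is active, then $g_i=0$ for $i\le j$. Let $\bar\alpha=\max_{i\le k}(\alpha_i+g_i)$. The variational inequality says that this maximum is attained at every $i$ with $\lambda_i>0$.

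Let $i_0$ be the least such index. Then $\tau_{i_0}=1$, so $\zeta(\tau_{i_0})=0$. Also $g_{i_0}=0$, because (15) gives $i_0\le j$ when $j$ is active. The sum over $l$ in $\alpha_i$ lies in $[0,1]$ for every $i$. Hence $\bar\alpha=\alpha_{i_0}\le1$.

If $\lambda_k\le\gamma/2$, then $\alpha_k\ge2-\gamma/2>1$, which is impossible. Thus $\psi(\tau_l)$ equals $1$ for $l\le k$ and $0$ for $l>k$, and (14) reduces to

$$\alpha_i=\lambda_i^k-\lambda_i+\zeta(\tau_i).$$

Both $\lambda^k$ and $\lambda$ are probability vectors on $\{0,\dots,k\}$, so $\bar\alpha\ge0$.

Let $U=\{i\le k:\tau_i<\gamma\}$. This is a possibly empty final segment of $\{0,\dots,k\}$, and $\lambda(U)<\gamma$. We have

$$\lambda_i\le\lambda_i^k\quad\text{whenever }i\le k,\ i\notin U\text{ and }g_i=0.\tag{16}$$

Indeed, otherwise $\lambda_i>0$ and $\bar\alpha=\lambda_i^k-\lambda_i<0$.

If $j$ were active, summing (16) over $J_j\setminus U$ would contradict (15). So all the $g_i$ vanish, and (16) gives $\lambda^k(U)\le\lambda(U)<\gamma$. As $\lambda^k_k\ge\gamma$, it follows that $k\notin U$. Therefore $U$ is empty, and (16) yields $\lambda=\lambda^k$. This contradicts $\chi(z)>0$. □

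### 4.4 The lower bound

The Lipschitz constant of $G$ is too large for a dominant game. We therefore let many players, each responding weakly, reproduce $G$ in the master problem.

**Theorem 3** *Let $0<\rho\le1$ and $t\ge0$. Put $\underline\rho=\rho$ if $t=0$, and $\underline\rho=\rho^2/(1+2t)^4$ if $t>0$. For every $N\ge3$ there are a $\rho$-dominant game and a starting point with the following properties.*

1. *Player $i$ minimizes $\frac12(x_i-b_i(x_{-i}))^2$ over $[-1,1]$, where $b_i$ is $C^\infty$. Thus $L=1$. The coupling constraint is inactive: $h\equiv-1$.*
2. *In Algorithm 1 with the aggregated master and $\mu^0=0$, the master problems defining $x^1,\dots,x^{N-1}$ have unique solutions and zero multipliers.*
3. *For a constant $c>0$ depending only on $t$,*
$$\frac{|\Delta_0|}m=\dots=\frac{|\Delta_{N-1}|}m\ge c\,\underline\rho^{\,2\log^*N}.$$
4. *For fixed $\rho$ and $t$, the number of players is $m=N^{3+o(1)}$.*

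*Proof* The inequalities in Proposition 3(3) are strict. So the map equal to $\tilde b^k$ on a sufficiently small ball around each $\tilde x^k$ is $\rho$-Lipschitz on the union of these balls.

A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [14]. Apply this to each coordinate, and convolve with a mollifier of small support. This gives a $C^\infty$, $\rho$-Lipschitz map $\Theta:\mathbb R^D\to\mathbb R^D$ with $\Theta(\tilde x^k)=\tilde b^k$.

Define

$$\Psi(z)=2z+2(1+t)G(z)-\Theta(z),\qquad K=\Big\lceil\frac{21(1+t)R}{\rho\kappa_0}\Big\rceil.$$

Then $\Psi(\tilde x^k)=\tilde b^k$, and $\Psi/K$ is $\rho$-Lipschitz on $[-1,1]^D$.

Take $m=(2+2K^2)D$ players, arranged in $2+2K^2$ teams of size $D$. Let $x'$ and $x''$ be the strategies of the first two teams. Put

$$b(x)=\big(\Theta(x''),\ \Theta(x'),\ \Psi(x')/K,\ \dots,\ \Psi(x')/K\big).$$

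No component $b_i$ depends on $x_i$, and $b$ is $\rho$-Lipschitz on $S_g=[-1,1]^m$. The operator of the game is $F(x)=x-b(x)$. It satisfies (4) with $L=1$.

Consider the linear embedding $\iota(z)=(z,z,z/K,\dots,z/K)$. For all $z,\xi\in\mathbb R^D$,

$$\langle F(\iota z),\iota\xi\rangle=2\langle z-\Theta(z),\xi\rangle+2\langle z-\Psi(z),\xi\rangle=-4(1+t)\langle G(z),\xi\rangle.\tag{17}$$

Start at $x^0=s^0=\iota\tilde s^0=\iota\tilde x^0$. All multipliers vanish because $h<0$. Suppose inductively that $s^i=\iota\tilde s^i$ for $i\le k$ and that $x^k=\iota\tilde x^k$, where $k<N$. Then $b(x^k)=\iota\tilde b^k$. The subproblem operator $y\mapsto y-b(x^k)+t(y-x^k)$ vanishes at

$$\frac{\iota\tilde b^k+t\,\iota\tilde x^k}{1+t}=\iota\tilde s^{k+1}\in S_g.$$

Hence $s^{k+1}=\iota\tilde s^{k+1}$. By (17), the next master problem is equivalent to $\mathrm{VI}(-G,\Sigma_{k+1})$. If $k+1<N$, Proposition 4 shows that its only solution is $\iota\tilde x^{k+1}$. This proves item 2.

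By (17) and Proposition 3(1), we have $\Delta_k=-4(1+t)d\beta^2$ for all $k<N$. Since $m\le8K^2d$,

$$\frac{|\Delta_k|}{m}\ge\frac{\beta^2}{2K^2}.$$

By (8) and then (7), there are positive constants $c_2,c_3$, depending only on $t$, such that

$$\frac\beta K\ge c_2\,\frac{\rho\,r_{\bar\ell+1}}R\ge c_3\,\underline\rho^{\,\bar\ell+2}\ge c_3\,\underline\rho^{\,\log^*N}.$$

This proves item 3. Finally, $N^3\le m\le32N^3(K/\beta)^2$, which gives item 4. □

For $t=0$ we have $\underline\rho=\bar\rho=\rho$, so Theorems 1 and 3 establish (2). Equivalently, the worst-case number of iterations needed to reach $|\Delta_k|/m\le\varepsilon^2$ has iterated logarithm

$$\frac{\log(1/\varepsilon)}{\log(1/\rho)}+O(1).$$

For fixed $t>0$ and $\rho<1$, its iterated logarithm is $\Theta(\log(1/\varepsilon))$. For $\rho=1$ and $t=0$, Theorem 3 shows that there is no rate uniform in $m$.

*Remark 1* The same iterates arise in several other variants of [13].

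- Each $F_i$ is affine in $x_i$, so the Newton–Jacobi and Jacobi subproblems coincide.
- They also coincide with the constant approximation with $Q_k=(1+t)I$.
- The relaxed master of [13, Sec. 2.5] changes nothing, because $h<0$.
- The extra columns of [13, Sec. 2.3] are projections of points $y\in\operatorname{conv}X^k$ with $\langle F(x^k),y-x^k\rangle>0$. By (13) and (17), there are no such points.

Moreover, the ratio $|\Delta_k|/(1+|\Delta_1|)$ used to stop the experiments in [13] exceeds $1/2$ for all $k<N$.

*Remark 2* Suppose that the master problem is omitted on these games, so that $x^{k}=s^{k}$ and $\mu^k=0$. The proof of Proposition 1(3) remains valid for $j=k-1$, since the inequality taken from (3) is then an equality. For $\rho<1$, it gives $|\Delta_k|/m\le80\bar L^2\bar\rho^{\,2k-2}$ for $k\ge1$. The slowdown is therefore caused entirely by the master problem.

## Concluding remarks

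On diagonally dominant games with finitely many affine coupling constraints and bounded multipliers, the aggregated Jacobi method of [13] has a rate independent of the number of players. Without a proximal term, that rate is exactly of order $\rho^{2\log^*N}$. On the worst-case games, giving each player separate convex weights restores geometric convergence. The choice of $X^k$, which plays no role in the convergence theorem of [13], thus decides between a logarithmic and a tower-type iteration bound.

The examples grow with $N$, and the uniqueness of their master solutions is a statement about exact solves. They do not contradict the good numerical behavior reported in [13]. We have not determined the exact base of the rate for $t>0$, nor whether Theorem 2 extends to players with vector strategies.

## References

1. W. Chung and J.D. Fuller. Subproblem approximation in Dantzig-Wolfe decomposition of variational inequality models with an application to a multicommodity economic equilibrium model. *Operations Research*, 58:1318–1327, 2010.
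2. G. Darbo. Punti uniti in trasformazioni a codominio non compatto. *Rend. Sem. Mat. Univ. Padova*, 24:84–92, 1955.
3. J.D. Fuller and W. Chung. Dantzig–Wolfe decomposition of variational inequalities. *Computational Economics*, 25:303–326, 2005.
4. D. Gabay and H. Moulin. On the uniqueness and stability of Nash equilibria in noncooperative games. In *Applied Stochastic Control in Econometrics and Management Science*. North-Holland, 1980.
5. A. Greenbaum, V. Pták and Z. Strakoš. Any nonincreasing convergence curve is possible for GMRES. *SIAM J. Matrix Anal. Appl.*, 17:465–469, 1996.
6. T. Harks. Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127, 2026.
7. M. Hough. Convergence of the Frank-Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104, 2026.
8. M. Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. In *Proceedings of ICML*, 2013.
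9. M. Jardim, C. Sagastizábal and M. Solodov. A Dantzig-Wolfe decomposition method for quasi-variational inequalities. arXiv:2505.08108, 2025.
10. K.L. Jones, I.J. Lustig, J.M. Farvolden and W.B. Powell. Multicommodity network flows: the impact of formulation on decomposition. *Mathematical Programming*, 62:95–117, 1993.
11. P. Klein and N.E. Young. On the number of iterations for Dantzig-Wolfe optimization and packing-covering approximation algorithms. arXiv:cs/0205046.
12. S. Lawphongpanich and D.W. Hearn. Simplicial decomposition of the asymmetric traffic assignment problem. *Transportation Research B*, 18:123–133, 1984.
13. J.P. Luna, C. Sagastizábal and M. Solodov. A class of Dantzig–Wolfe type decomposition methods for variational inequality problems. *Mathematical Programming*, 143:177–209, 2014.
14. E.J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40:837–842, 1934.
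15. Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
16. N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. System Sci.*, 49:149–167, 1994.
17. G. Scutari, F. Facchinei, J.-S. Pang and D.P. Palomar. Real and complex monotone communication games. arXiv:1212.6235.
18. B.H. Zhang and T. Sandholm. Exponential lower bounds on the double oracle algorithm in zero-sum games. arXiv:2405.06797, 2024.
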